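# VARIANCE REDUCTION WITH OVERLAPPING CLUSTERS: LINEAR, CUBIC AND EXPONENTIAL MINIMAX THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Streaming data are often clustered in several ways at once, with known probabilities for each clustering but an unknown joint distribution. We determine how many samples are needed, in the worst case, before this knowledge can reduce gradient noise. We consider smooth, strongly convex problems with a fixed condition number and bounded gradient noise at the minimizer. With $N$ clusters per clustering, the answer is $\Theta(N)$ for one clustering, $\Theta(N^3)$ for two, and $e^{\Theta(N)}$ for any fixed larger number. For $o(N^3)$ samples with two clusterings, and $o(4^N)$ samples with three, stochastic gradient descent (SGD) is asymptotically minimax including its constant, even when the in-cluster variance is zero. The classification extends to every fixed family of known marginals: the threshold is polynomial in $N$ exactly when at most two of them are maximal. A one-pass algorithm attains all our upper bounds.

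***Index Terms***— Online learning, Variance reduction, Overlapping clusters, Known marginals, Minimax bounds, COVER.

## 1. INTRODUCTION AND RELATED WORKS

Consider the problem of learning

$$w^\star=\arg\min_{w\in\mathbb R^M}\;J(w)\triangleq\mathbb E\,Q(w;x)\tag{1}$$

from $T$ independent samples, where $J$ is smooth and $\nu$-strongly convex. If the gradient noise at $w^\star$ is bounded by $B$, suitably tuned SGD has mean-square deviation (MSD) at most $(1+o(1))B^2/(\nu^2T)$.

Yuan, Ying and Sayed [1] showed how to do better when each sample carries a cluster label with known distribution. Their COVER algorithm removes the between-cluster part of the noise and leaves only the in-cluster variance $\sigma_{\rm in}^2$.

COVER uses a single partition of the data. The first motivating example in [1] has three, since users are grouped by community, nationality and religion. Applying COVER to the intersections would require their joint distribution, while often only the marginals are available. Classical theory [5, 6, 7] says that marginals eventually remove the part of the variance that is additive across the clusterings. We ask how long this takes. An additive model for three clusterings has only $3N$ coefficients, which suggests that $O(N)$ samples should suffice. We show that exponentially many can be necessary.

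**Contribution.** All results concern smooth, strongly convex problems with bounded noise at $w^\star$ (Assumption 1). Constants may depend on the condition number.

First, we classify all families of known marginals (Theorem 2). For one or two marginals we find the minimax MSD up to constants, for every sample size and every level of in-cluster variance. For three or more non-nested marginals, SGD remains minimax for exponentially long. The table gives examples, with $N$ values per attribute.

| Known marginals | Worst-case samples needed to improve on SGD |
|---|---|
| $\{1\}$ | $\Theta(N)$ |
| $\{1\},\{2\}$ | $\Theta(N^3)$ |
| $\{1\},\{2\},\{3\}$ | between $\Omega(4^N)$ and $O(N^3\,27^N)$ |
| $\{1,2\},\{3\}$ | $\Theta(N^4)$ |
| $\{1,2\},\{2,3\},\{1,3\}$ | at least $e^{\Omega(N)}$ |
| $\{1,2,3\}$ | $\Theta(N^3)$ |

The lower bounds allow unlimited memory and computation, and they hold with $\sigma_{\rm in}=0$. The $N^3$ and $4^N$ bounds for two and three clusterings persist when every cluster has probability at least $1/(6N)$ (Corollary 1).

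Second, we give a one-pass method that attains the upper bounds (Theorem 1). Its step-size condition does not involve the cluster probabilities.

Third, we treat any $D$ known moments of a finite label. The number of samples needed to compete with $\sigma_{\rm in}^2$ on every instance lies between the orders $\kappa^2$ and $D\kappa^2$, where $\kappa$ is a circuit imbalance of the kind studied in linear programming (Theorem 3).

**Related Works in the Literature.** COVER, S-MISO [3] and S-SAGA [4] carry finite-sum variance reduction [2] over to noisy components of one partition.

Estimation with several known marginals goes back to the raking method of Deming and Stephan [5]. Its asymptotic efficiency theory is developed in [6, 7]. The closest finite-sample work is by Liu, Mehta, Pal and Harchaoui [8]. They bound the error of raking with two marginals, with a remainder that depends on the number of iterations and the smallest marginal probability. Portier and Segers [9] handle a growing number of control variates under a leverage condition. Lam and Wang [10] study first-order gains from side information in stochastic optimization. To our knowledge, the minimax thresholds for two or more marginals were not known.

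Efficiency bounds can be out of reach when the regression class is too rich for the sample size [11, 12]. The obstruction here is different, since it lasts for order $4^N$ samples in a class of dimension at most $3N$.

Several of our tools are borrowed. The table update is the LMS filter, and we use its standard energy inequality [13, 14]. Lemma 2 rests on Jacobi's formula for least squares [15]. The doubling and embedding constructions in Lemma 4 are in the spirit of the universality theorem of De Loera and Onn for three-way transportation polytopes [16]. Circuit imbalances are surveyed in [17]. The statistical arguments use a covariance inequality of Weiss–Weinstein type [18] and the constrained-risk idea of Brown and Low [19].

## 2. PROBLEM FORMULATION

Each sample $x$ has an observed label $n\in\{0,\dots,N-1\}^d$, where $N\ge2$. We call the $d$ entries *attributes* and each possible label a *cell*.

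Fix nonempty sets $F_1,\dots,F_K\subseteq\{1,\dots,d\}$. The learner will know the marginal distribution of the attributes in each $F_k$. We assume that no $F_k$ contains another, since a smaller marginal can be computed from a larger one. The case of $K$ separate clusterings is $F_k=\{k\}$.

A *cluster* of the $k$-th marginal is the set of cells with prescribed values on $F_k$. There are $D=\sum_kN^{|F_k|}$ clusters in all. Let $\phi(n)\in\{0,1\}^D$ indicate the clusters that contain $n$, so that $\|\phi(n)\|^2=K$.

**Assumption 1** (RISK FUNCTION). *Each $\nabla Q(\cdot;x)$ is $\delta$-Lipschitz, and $J$ is $\nu$-strongly convex, with $0<\nu\le\delta$. Moreover, $\|\nabla Q(w^\star;x)\|\le B$ almost surely and $\|w^\star\|\le B/\nu$.* ■

**Assumption 2** (KNOWN MARGINALS). *The samples are i.i.d., and $p=\mathbb E\,\phi(n)$ is known. The joint distribution $P$ of the label is unknown.* ■

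### 2.1. The Variance That Marginals Can Remove

For a table $G\in\mathbb R^{M\times D}$, the vector $G(\phi(n)-p)$ is computable and has zero mean. It can therefore be subtracted from a stochastic gradient. Define

$$\sigma^2(G)=\mathbb E\|\nabla Q(w^\star;x)-G\phi(n)\|^2,\qquad \sigma_{\rm in}^2=\min_G\sigma^2(G).\tag{2}$$

For $K=1$, this is the averaged in-cluster variance at $w^\star$, as in [1].

We measure the best possible performance by

$$\mathcal V_T(\sigma)\triangleq\nu^2T\,\inf_{\widehat w}\ \sup\ \mathbb E\|\widehat w-w^\star\|^2,\qquad 0\le\sigma\le B.\tag{3}$$

The supremum is over instances that satisfy Assumptions 1–2 and $\sigma_{\rm in}\le\sigma$. The infimum is over all randomized procedures that receive $p$, the $T$ samples and their entire loss functions. Thus $\mathcal V_T$ is an effective noise variance. A value near $B^2$ means no gain over SGD, and a value of order $\sigma^2$ means that the between-cluster variance has been removed.

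## 3. VARIANCE-REDUCED ONLINE METHOD

The method keeps one vector per cluster. It predicts each gradient by the sum of the $K$ relevant vectors and corrects all of them with the same residual.

---

**Algorithm 1.** Variance reduction with overlapping clusters

**Initialization:** $w_0=0$, $G_0=0$, $\alpha\in(0,1/2]$.

**Repeat** for $i=1,2,\dots$: observe $x_i$, let $\phi_i$ be the indicator vector of its label, and set

$$e_i=\nabla Q(w_{i-1};x_i)-G_{i-1}\phi_i,\tag{4}$$

$$w_i=w_{i-1}-\mu_i\,(e_i+G_{i-1}p),\tag{5}$$

$$G_i=G_{i-1}+(\alpha/K)\,e_i\phi_i^{\mathsf T}.\tag{6}$$

**End**

---

Only $K$ columns change in (6), and $G_ip$ can be updated recursively. An iteration costs one gradient and $O(KM)$ further operations.

## 4. CONVERGENCE PROPERTY

Write $\widetilde w_i=w^\star-w_i$ and $\nu'=(1-\alpha)\nu$. Matrix norms are Frobenius norms.

**Lemma 1** (ENERGY INEQUALITY). *Under Assumptions 1–2, fix any table $G$ and let*

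$$a_i=\mathbb E\|\widetilde w_i\|^2,\qquad b_i=\frac{K}{\alpha(1-\alpha)}\,\mathbb E\|G-G_i\|^2 .$$

*If $0<\mu_i\le\bar\mu\triangleq2\alpha^2\nu/(3\delta^2)$, then*

$$\frac{a_i}{\mu_i^2}+b_i\le\Big(\frac1{\mu_i^2}-\frac{2\nu'}{\mu_i}\Big)a_{i-1}+b_{i-1}+\frac{\sigma^2(G)}{(1-\alpha)^2}.\tag{7}$$

*Proof.* Given the past, the direction in (5) has mean $\nabla J(w_{i-1})$ and the same variance as $e_i$. Hence

$$a_i\le(1-2\mu_i\nu+\mu_i^2\delta^2)\,a_{i-1}+\mu_i^2\,\mathbb E\|e_i\|^2.\tag{8}$$

Let $v_i=\nabla Q(w_{i-1};x_i)-G\phi_i$, so that $(G-G_{i-1})\phi_i=e_i-v_i$. By (6) and $\|\phi_i\|^2\le K$,

$$\begin{aligned}\frac K\alpha\big(\|G-G_i\|^2-\|G-G_{i-1}\|^2\big)&\le-2e_i^{\mathsf T}(e_i-v_i)+\alpha\|e_i\|^2\\&\le\|v_i\|^2-(1-\alpha)\|e_i\|^2.\end{aligned}$$

Young's inequality gives $\mathbb E\|v_i\|^2\le\sigma^2(G)/(1-\alpha)+\delta^2a_{i-1}/\alpha$. Therefore

$$\mathbb E\|e_i\|^2\le b_{i-1}-b_i+\frac{\sigma^2(G)}{(1-\alpha)^2}+\frac{2\delta^2}{\alpha}a_{i-1}.\tag{9}$$

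Substitute (9) into (8) and divide by $\mu_i^2$. The result follows from $\delta^2+2\delta^2/\alpha\le3\delta^2/\alpha\le2\alpha\nu/\mu_i$. ■

**Theorem 1** (MSD BOUNDS). *Under Assumptions 1–2, let $i_0=3\delta^2/(\alpha\nu)^2$ and $\mu_i=1/(\nu'(i+i_0))$. Then, for every $T\ge1$ and every table $G$,*

$$\nu^2T\,\mathbb E\|\widetilde w_T\|^2\le\frac{\sigma^2(G)}{(1-\alpha)^4}+\frac{8K\|G\|^2/\alpha+i_0^2B^2}{T}.\tag{10}$$

*With a constant step-size $\mu\le\bar\mu$ instead,*

$$\limsup_{T\to\infty}\frac1T\sum_{i<T}\mathbb E\|\widetilde w_i\|^2\le\frac{\mu\,\sigma_{\rm in}^2}{2\nu(1-\alpha)^3}.\tag{11}$$

*Proof.* The decaying step-sizes satisfy $\mu_i\le\bar\mu$ and $\mu_i^{-2}-2\nu'\mu_i^{-1}\le\mu_{i-1}^{-2}$. So (7) telescopes to

$$\nu'^2(T+i_0)^2a_T\le\nu'^2i_0^2a_0+b_0+T\sigma^2(G)/(1-\alpha)^2,$$

which implies (10). For (11), sum (7) with $G$ a minimizer in (2). ■

Freezing the table at zero gives SGD. In that case (9) still holds with $G=0$ and $b_i=0$, and hence so does (10) with $G=0$. Letting $\alpha\to0$ slowly recovers the SGD guarantee quoted in Section 1.

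By (10), the time needed to approach $\sigma_{\rm in}^2$ is controlled by the size of an optimal table. Define

$$\Psi=\begin{cases}N^{|F_1|},&K=1,\\[2pt] N^{|F_1|+2|F_2\setminus F_1|},&K=2,\ \ |F_1|\ge|F_2|,\\[2pt] D^3K^{D+1},&K\ge3.\end{cases}\tag{12}$$

For $K=2$ it helps to view clusters as vertices and cells as edges. Up to parallel edges, the resulting graph consists of $R=N^{|F_1\cap F_2|}$ disjoint complete bipartite graphs. Each has $N_1=N^{|F_1\setminus F_2|}$ rows and $N_2=N^{|F_2\setminus F_1|}\le N_1$ columns. In this notation $\Psi=RN_1N_2^2$.

**Lemma 2** (SIZE OF THE TABLE). *Under Assumption 1, some minimizer $G^\star$ in (2) satisfies $K\|G^\star\|^2\le16\,\Psi B^2$.*

*Proof.* Let $A$ and $Y$ have rows $\phi(n)^{\mathsf T}$ and $\mathbb E[\nabla Q(w^\star;x)\,|\,n]^{\mathsf T}$, indexed by the support of $P$. The rows of $Y$ have norm at most $B$. Retain a maximal linearly independent set of columns of $A$, and set to zero the table entries of the discarded clusters.

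Let $\Delta=\operatorname{diag}(P)$. By Cramer's rule and the Cauchy–Binet formula, the remaining least-squares coefficients are

$$(A^{\mathsf T}\Delta A)^{-1}A^{\mathsf T}\Delta Y=\sum_I\pi_I\,A_I^{-1}Y_I,\qquad\pi_I\propto\det(A_I)^2\prod_{n\in I}P(n).\tag{13}$$

Here $I$ runs over the row sets for which $A_I$ is square and invertible, and $\sum_I\pi_I=1$. By convexity it suffices to bound each interpolant $A_I^{-1}Y_I$.

If $K=1$, then $A_I$ is a permutation matrix, and the squared norm is at most $DB^2$.

If $K=2$, every retained vertex is joined by edges of $I$ to a discarded vertex. Otherwise, the signs of the bipartition on its component would give a vector in the kernel of $A_I$. Its coefficient is thus an alternating sum of rows of $Y$ along a simple path, and such a path has at most $2N_2$ edges. The squared norm is at most $D(2N_2B)^2\le8\Psi B^2$.

If $K\ge3$, we have $|\det A_I|\ge1$, and Hadamard's inequality bounds every cofactor by $K^{D/2}$. Each of the at most $D$ coefficient vectors therefore has norm at most $DK^{D/2}B$. ■

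## 5. MINIMAX PERFORMANCE

We now show that no algorithm avoids the cubic and exponential growth in (12). All lower bounds use losses of the form

$$Q(w;x)=\tfrac\nu2\|w\|^2-b\,y(x)\,w(1),\qquad|y|\le1,\tag{14}$$

where $w(1)$ is the first entry of $w$. Estimating $w^\star$ then amounts to estimating $\theta=\mathbb Ey$, because $w^\star(1)=b\theta/\nu$. Assumption 1 holds whenever $b(1+|\theta|)\le B$.

Call a real function $c$ on cells *null* if $\sum_nc(n)\phi(n)=0$, that is, if it sums to zero over every cluster. Adding a null function to $P$ preserves the marginals and the total mass.

Call a set of cells *independent* if it supports no nonzero null function. On an independent set, every function of the label has the form $G\phi(n)$. Consequently, $\sigma_{\rm in}=0$ whenever $y$ depends only on the label and $P$ has independent support.

### 5.1. Rare Cells That Move the Minimizer

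The hard instances contain cells that are too rare to be observed. Because the marginals are fixed, moving a little mass between these cells forces a much larger movement among the common cells.

**Definition 1** (LEVER). *An $(R,m,L,q)$-lever, with $L\ge q$, consists of pairwise disjoint sets of cells $S_r$, $W_{rj}^+$, $W_{rj}^-$, for $1\le r\le R$ and $1\le j\le m$, and functions $c_r$ with support $S_r$. We require $|W^\pm_{rj}|=q$, $\|c_r\|_1=L$, and:*

*(L1) $c_r+\mathbf 1_{W_{rj}^+}-\mathbf 1_{W_{rj}^-}$ is null for all $r,j$;*

*(L2) for every choice of signs $z=(z_{rj})$, the set $\bigcup_rS_r\cup\bigcup_{r,j}W_{rj}^{z_{rj}}$ is independent.*

*Each pair $W^\pm_{rj}$ is a* switch. *The* horizon *of the lever is $T_0=RmL^2/q^2$.*

**Lemma 3** (LOWER BOUND FROM A LEVER). *If a lever exists, then for an absolute constant $c_0>0$ and all $T\ge1$,*

$$\mathcal V_T(0)\ge c_0B^2\min\{1,T_0/T\}.\tag{15}$$

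*Along any sequence with $T,\ m,\ L/q\to\infty$ and $T=o(T_0)$, we have $\liminf\mathcal V_T(0)\ge B^2$.*

*Proof.* Suppose first that $Rm\le T$. Fix $0<\gamma\le1/5$ and put

$$\lambda=\min\Big\{\gamma m,\ \frac{\gamma^2T}{Rm},\ \frac{\gamma^2RmL^2}{q^2T}\Big\}.\tag{16}$$

We will prove

$$\mathcal V_T(0)\ge(1-\gamma)^9B^2\,\frac{\lambda}{4+\lambda}.\tag{17}$$

*Step 1: the instances.* Let

$$\epsilon=\sqrt{\frac{\lambda}{TRmL^2}},\qquad\rho=1-Rmq\epsilon,\qquad\beta=\frac{\epsilon RL}{\rho},\qquad Z_r=\frac12\sum_jz_{rj}.$$

The last term in (16) gives $qT\epsilon\le\gamma$, so $\rho\ge1-\gamma$. The middle term gives $|\beta Z_r|\le\gamma/(2\rho)\le\gamma$. Define

$$P_z=\sum_r\Big(\frac{\rho}{RL}|c_r|+\epsilon Z_rc_r\Big)+\epsilon\sum_{r,j}\mathbf 1_{W_{rj}^{z_{rj}}}.\tag{18}$$

On $S_r$ this equals $\frac\rho{RL}|c_r|(1+\beta Z_r\operatorname{sign}c_r)$, which is positive. By (L1) each $c_r$ sums to zero, so $P_z$ is a probability distribution. Changing one sign adds a null function. Hence all $P_z$ have the same marginals.

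Let the sample be the label itself. Put $y=\operatorname{sign}c_r$ on $S_r$ and $y=0$ elsewhere. Then

$$\theta_z=\frac{\epsilon L}{2}\sum_{r,j}z_{rj}=\frac\rho R\sum_r\beta Z_r,\qquad|\theta_z|\le\gamma.$$

Use (14) with $b=(1-\gamma)B$. Assumption 1 holds, and $\sigma_{\rm in}=0$ by (L2).

*Step 2: conditioning.* Draw $z$ uniformly. For each sample, record whether it lies in $S=\bigcup_rS_r$ and, if not, which switch it visits. The set $S$ always has mass $\rho$, and each switch always has mass $q\epsilon$. This record is therefore independent of $z$.

Condition on the record, on the samples outside $S$, and on the algorithm's random seed. Let $U_r$ be the number of unvisited switches with first index $r$, and let $U=\sum_rU_r$. Their signs remain independent and uniform. The remaining data are $T'\le T$ independent draws from $P_z(\cdot\,|\,S)$. Before conditioning,

$$\mathbb EU=Rm(1-q\epsilon)^T\ge(1-\gamma)Rm.\tag{19}$$

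*Step 3: a covariance inequality.* All expectations in this step are conditional as in Step 2. Let $k_r$ count the unvisited switches with first index $r$ and sign $-1$. Let $\Lambda_r$ be the likelihood ratio of the remaining data when one of these signs is changed to $+1$. It does not depend on which one is changed. Set $\Lambda_r=1$ if $k_r=0$, and define

$$\psi=\sum_r\big(k_r\Lambda_r-(U_r-k_r)\big).$$

For any function $f$ of the data and any unvisited switch, a change of measure gives

$$\mathbb E[\mathbf 1\{z_{rj}=-1\}\Lambda_rf]=\mathbb E[\mathbf 1\{z_{rj}=+1\}f].$$

Summing over unvisited switches yields $\mathbb E[\psi f]=0$. Also, $\mathbb E[\psi\,|\,z]$ is minus the sum of the unvisited signs. Every estimator $\widehat\theta$ thus satisfies

$$\mathbb E[(\widehat\theta-\theta_z)\psi]=\epsilon LU/2.\tag{20}$$

Given $z$, the $\Lambda_r$ are uncorrelated, because they arise from perturbations of zero total mass on disjoint sets. For one draw, each perturbation has $\chi^2$-divergence at most $\beta^2/(R(1-\gamma))$. Put $s=\lambda/(m(1-\gamma)^3)$. The first term in (16) gives $s\le2\gamma$, and

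$$\operatorname{Var}(\Lambda_r\,|\,z)\le e^s-1\le se^{2\gamma}\le\frac{\lambda}{m(1-\gamma)^5}.$$

Since $\mathbb Ek_r^2=U_r(U_r+1)/4\le U_r(m+1)/4$, we obtain

$$\mathbb E\psi^2\le U+\frac U4\cdot\frac{\lambda+\gamma}{(1-\gamma)^5}\le\frac{U(4+\lambda)}{4(1-\gamma)^6}.$$

Cauchy–Schwarz in (20) now gives

$$\mathbb E(\widehat\theta-\theta_z)^2\ge(1-\gamma)^6\,\frac{\epsilon^2L^2U}{4+\lambda},$$

which also holds when $U=0$. Average using (19), note that $\epsilon^2L^2Rm=\lambda/T$, and multiply by $Tb^2$. This proves (17).

*Step 4: choosing a sub-lever.* Deleting indices $r$ or $j$ preserves (L1) and (L2). For every integer $1\le\ell\le Rm$, we can thus obtain a lever with $m'=\min\{m,\ell\}$ and $\ell/2\le R'm'\le\ell$.

Take $\ell=\min\{Rm,T\}$ and $\gamma=1/5$. Because $L\ge q$, this sub-lever has $\lambda\ge\min\{1,T_0/T\}/50$. This proves (15).

For the limit, let $u=\min\{\sqrt T,L/q\}$ and $\ell=\min\{Rm,\lceil T/u\rceil\}$. For fixed $\gamma$, all three terms in (16) then tend to infinity. Apply (17) and let $\gamma\to0$. ■

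### 5.2. Construction of Levers

**Lemma 4** (EXISTENCE OF LEVERS).

*(a) If $K=2$, there is a lever with $q=1$, $R=N^{|F_1\cap F_2|}$, $m\ge N_1/2$ and $L\ge2N_2/3$.*

*(b) If $K\ge3$ and $F_k=\{k\}$, then for every $1\le h\le N-2$ there is a lever with $q=R=1$, $m=N-1-h$ and $L=2^{h+2}-2$.*

*(c) For arbitrary non-nested marginals with $K\ge3$, suppose $h=\lfloor N/(11\cdot2^K)\rfloor\ge1$. Then there is a lever with $R=1$, $m=h$ and $L/q=2^{h+2}-2$.*

*Proof.* Attributes that belong to no $F_k$ are held constant.

**(a)** In each of the $R$ bipartite graphs, number the rows and columns from $0$, and let $h=\lfloor N_2/2\rfloor$. Set

$$c(t,t-1)=-1,\qquad c(t,t)=1,\qquad t=1,\dots,h.$$

All row and column sums vanish, except that column $0$ sums to $-1$ and column $h$ to $+1$. For each row $j\notin\{1,\dots,h\}$, take $W_j^+=\{(j,0)\}$ and $W_j^-=\{(j,h)\}$. This gives (L1), with $L=2h$ and $m=N_1-h$.

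For any signs, the selected edges form a forest. Removing leaves one at a time shows that a null function on a forest vanishes. This gives (L2).

**(b)** Attributes $4,\dots,K$ can copy the first, so assume $K=3$. For $t=1,\dots,h$, set

$$c(t,t,t-1)=2^{t-1},\qquad c(t,0,t)=c(0,t,t)=-2^{t-1},$$

and set

$$c(0,0,h)=2^h,\qquad c(0,0,h+1)=-1.$$

Then $\|c\|_1=2^{h+2}-2$. All cluster sums vanish, except that the third attribute has sum $+1$ at value $0$ and sum $-1$ at value $h+1$. For $j=h+1,\dots,N-1$, take

$$W_j^+=\{(j,j,h+1)\},\qquad W_j^-=\{(j,j,0)\}.$$

This gives (L1).

For (L2), let $u$ be null and supported on a selected set. Each selected switch cell is alone in its first-attribute cluster, so $u$ vanishes there. The third attribute then forces $u(1,1,0)=u(0,0,h+1)=0$. If $u(t,t,t-1)=0$, the first two attributes force $u(t,0,t)=u(0,t,t)=0$. The only other cell with third attribute $t$ must then have value zero as well. Induction gives $u=0$.

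**(c)** Start from the three-attribute lever in (b) on an alphabet of size $2h+1$. It has $m=h$ and uses a set $X$ of $5h+2$ cells. We first encode its constraints as sums along lines in a $K$-dimensional array, and then realize those lines as clusters.

*Encoding by lines.* The first axis of the array is indexed by the cells $n\in X$ and by the clusters $(k,a)$, where $k\in\{1,2,3\}$ and $a$ is a value of attribute $k$. The second axis is indexed by pairs $(n,k)$, and the third by the integers modulo $3$. The other $K-3$ axes are indexed by $\{0,1\}$. Writing $\mathbf e$ for unit vectors, put

$$\zeta_{n,k}=(\mathbf e_n-\mathbf e_{(k,n_k)})\otimes\mathbf e_{(n,k)}\otimes(\mathbf e_k-\mathbf e_{k+1})\otimes(\mathbf e_0-\mathbf e_1)^{\otimes(K-3)},$$

and $\zeta_n=\sum_{k=1}^3\zeta_{n,k}$. The arrays $\zeta_n$ have disjoint supports of size $q=3\cdot2^{K-1}$. Each equals $+1$ on half of its support and $-1$ on the other half. Let $\Xi$ be the union of these supports.

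Consider an array supported on $\Xi$. Its line sums along all axes other than the second vanish exactly when it has the form $\sum t_{n,k}\zeta_{n,k}$. Its line sums along the second axis then vanish exactly when

$$\sum_kt_{n,k}(\mathbf e_k-\mathbf e_{k+1})=0\ \text{ for all }n,\qquad\sum_{n:\,n_k=a}t_{n,k}=0\ \text{ for all }(k,a).$$

The first condition says that $t_{n,k}$ does not depend on $k$. Hence the arrays on $\Xi$ whose line sums all vanish are exactly

$$\sum_{n\in X}u(n)\zeta_n,\qquad u\text{ null in the three-attribute model}.\tag{21}$$

*Lines as clusters.* Map $\xi=(\xi_1,\dots,\xi_K)\in\Xi$ to the cell whose $v$-th attribute is the tuple $(\xi_l)_{l:\,v\notin F_l}$. Each attribute takes at most $|\Xi|=q(5h+2)\le N$ values, which we rename into $\{0,\dots,N-1\}$.

Since $F_k\setminus F_l\neq\emptyset$ for $l\ne k$, two images agree on $F_k$ exactly when the two points agree on every axis except possibly the $k$-th. The map is therefore injective, and cluster sums are line sums. Thus (21) describes all null functions supported on the image.

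*The new lever.* Use the function $\sum_nc(n)\zeta_n$, whose $\ell_1$-norm is $q(2^{h+2}-2)$. If an old switch consists of the cells $n^+$ and $n^-$, let the new $W^\pm$ be the sets on which $\zeta_{n^+}-\zeta_{n^-}=\pm1$. Both have size $q$, and (L1) follows from (21).

A selected set omits half of the support of $\zeta_n$ for every old switch cell $n$. A null function on it therefore has the form (21) with $u$ supported on the support of $c$. By the old property (L2), $u=0$. ■

### 5.3. The Classification

**Theorem 2** (MINIMAX THRESHOLDS). *Consider the class defined by Assumptions 1–2, with non-nested $F_1,\dots,F_K$ and $\Psi$ as in (12). There are an absolute constant $c_1>0$ and a constant $C$, depending only on $\delta/\nu$, such that the following hold. In the limits, $F_1,\dots,F_K,\nu,\delta,B$ are fixed.*

*(i) For every $K$, $N\ge2$, $T\ge1$ and $0\le\sigma\le B$, Algorithm 1 with $\alpha=1/2$ achieves*

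$$\mathcal V_T(\sigma)\le C\big(\sigma^2+B^2\min\{1,\Psi/T\}\big).\tag{22}$$

*(ii) If $K\le2$, this is tight over the same range:*

$$\mathcal V_T(\sigma)\ge c_1\big(\sigma^2+B^2\min\{1,\Psi/T\}\big).\tag{23}$$

*If $K=2$ and $N,T\to\infty$ with $T=o(\Psi)$, then $\mathcal V_T(0)\to B^2$.*

*(iii) If $K\ge3$ and $N,T\to\infty$ with $T\le\exp(N/2^{K+3})$, then*

$$\mathcal V_T(0)\to B^2.\tag{24}$$

*For separate clusterings, $F_k=\{k\}$, (24) holds whenever $N,T\to\infty$ with $T=o(4^N)$.*

*Proof.* For (i), apply (10) with $G=0$ and with the table of Lemma 2, and take the smaller bound. Using $G=0$ and arbitrarily small $\alpha$ also gives $\limsup\mathcal V_T(0)\le B^2$ in each of the stated limits. It remains to prove the lower bounds.

*The term $\sigma^2$ in (23).* Use a constant label and the loss (14) with $b=\sigma/2$. Let $y\in\{-1,1\}$ have mean $\pm1/(4\sqrt T)$. By Pinsker's inequality, the two laws of $T$ samples have total variation distance at most $1/2$. Le Cam's two-point bound shows that $\mathcal V_T(\sigma)$ is at least an absolute constant times $\sigma^2$. Since $\mathcal V_T(\sigma)\ge\mathcal V_T(0)$, we may now assume $\sigma=0$.

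*One marginal.* Give mass $1/(2T)$ to each of $\ell=\min\{D-1,T\}$ clusters, and the remaining mass to one more cluster, on which $y=0$. On each small cluster let $y$ be a constant sign, chosen independently and uniformly. Take $b=B/2$. Each small cluster is missed with probability at least $1/2$, so the Bayes risk for $\theta$ is at least $\ell/(8T^2)$. This gives (23).

*Two marginals.* Lemma 4(a) gives $T_0\ge2\Psi/9$, and $m,L\to\infty$ as $N\to\infty$. Both claims follow from Lemma 3.

*Three or more marginals.* Lemma 4(c) gives

$$T_0\ge h\,4^{h+1}\ge h\exp(N/2^{K+3}),$$

and $m=h$ and $L/q$ tend to infinity. Lemma 3 yields (24).

For separate clusterings and $T=o(4^N)$, choose $m\to\infty$ so slowly that $m\le N/2$ and $T=o(4^{N-m})$. Lemma 4(b) with $h=N-1-m$ gives $L\ge2^{N-m}$, and Lemma 3 applies again. ■

For a fixed number $K\ge3$ of separate clusterings, (22) and (24) place the threshold at $e^{\Theta(N)}$. For general families with $K\ge3$, they place it between $e^{\Omega(N)}$ and $e^{O(D)}$. We do not determine the exponent more precisely.

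In the constructions above, some clusters have very small probability. The next result shows that this is not the cause of the delay.

**Corollary 1** (BALANCED CLUSTERS). *Let $N\ge4$ and $F_k=\{k\}$, and restrict (3) to instances in which every cluster has probability at least $1/(6N)$. For an absolute constant $c_2>0$,*

$$\mathcal V_T(0)\ge c_2B^2\begin{cases}\min\{1,N^3/T\},&K=2,\\ \min\{1,4^N/T\},&K=3.\end{cases}$$

*Proof.* For $K=2$, take the lever of Lemma 4(a) and discard the switch in row $0$. Add the padding cells $(j,j)$ for $j=0$ and $j>h$. Every selected set, together with the padding, is still a forest.

For $K=3$, take Lemma 4(b) with $h=N-3$ and keep only the switch $j=N-1$. Add the padding cells $(j,j,j)$ for $j=N-2$ and $j=N-1$. The former is alone in its first-attribute cluster, and the latter is alone in its third-attribute cluster. So independence is again preserved.

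The two levers have horizons of order $N^3$ and $4^N$. Let $\Pi$ be uniform on $S_1$ together with the padding. This set has at most $3N$ cells and meets every cluster.

In the proof of Lemma 3, replace $P_z$ by $(P_z+\Pi)/2$ and take $b=B/2$. These instances have common marginals, all at least $1/(6N)$, and $\sigma_{\rm in}=0$. Their samples can be simulated from samples of $P_z$, and their mean of $y$ is $\theta_z/2$ plus a known constant. Hence (15) holds for them up to an absolute factor. ■

## 6. GENERAL SIDE INFORMATION

Now let the label range over any finite set. Let $\phi(n)\in\mathbb R^D$ be arbitrary features with known mean $p$. We assume that the vectors $\phi(n)$ span $\mathbb R^D$ and that some linear combination of the features equals $1$. Definition (2) and the notions of null function and independent set are unchanged.

A *circuit* is a nonzero null function with minimal support. Define the circuit imbalance

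$$\kappa=\max\Big\{\frac{\|c\|_1}{|c(n)|}:\ c\text{ a circuit},\ c(n)\ne0\Big\},\tag{25}$$

with $\kappa=1$ if there is no circuit.

**Theorem 3** (CIRCUIT IMBALANCE). *There is an absolute constant $\eta>0$ with the following property. Call $T$* sufficient *if some algorithm satisfies*

$$\nu^2T\,\mathbb E\|\widehat w-w^\star\|^2\le2\sigma_{\rm in}^2+\eta B^2\tag{26}$$

*on every instance obeying Assumptions 1–2. Then every $T\ge CD\kappa^2$ is sufficient, where $C$ depends only on $\delta/\nu$. No $T$ with $64\le T\le\kappa^2/1024$ is sufficient.*

*Proof.* We take $\eta=e^{-65}$ and do not optimize it.

*Upper bound.* By (13), the optimal fit on the support of $P$ is a convex combination of interpolants on maximal independent subsets $I$ of that support. Extend each $\{\phi(n):n\in I\}$ to a basis of $\mathbb R^D$ made of feature vectors, and give the interpolant the value zero on the added vectors. This does not change it on the support of $P$.

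Expanding any other feature vector in this basis produces a circuit, so the coefficients have $\ell_1$-norm at most $\kappa$. Hence some minimizer in (2) satisfies $\max_n\|G^\star\phi(n)\|\le\kappa B$.

The Kiefer–Wolfowitz theorem [20] provides a distribution $\pi$ on labels such that $\Sigma=\mathbb E_\pi\phi\phi^{\mathsf T}$ is invertible and $\phi(n)^{\mathsf T}\Sigma^{-1}\phi(n)\le D$ for all $n$. The proof of Theorem 1 uses only that the features have known mean and squared norm at most $K$. We may therefore run Algorithm 1 with the features $\Sigma^{-1/2}\phi$, with $K=D$ and $\alpha=1/10$. The comparison table satisfies

$$\|G^\star\Sigma^{1/2}\|^2=\mathbb E_\pi\|G^\star\phi\|^2\le\kappa^2B^2,$$

and (10) gives (26) for $T\ge CD\kappa^2$.

*Lower bound.* Choose a circuit with $\|c\|_1=1$ and $c(n_0)=1/\kappa$. Let $P$ be proportional to $|c|$ away from $n_0$, with $P(n_0)=0$. Let $P'=P+\tau c$, where $\tau=8/\sqrt T\le1$. These are probability distributions with the same feature means.

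Use (14) with $y=\operatorname{sign}c$ and $b=B/2$. The two minimizers are at distance $4B/(\nu\sqrt T)$. The support of $P$ is independent, so $\sigma_{\rm in}=0$ under $P$. Under $P'$ we have $\sigma_{\rm in}^2\le B^2/4$.

Suppose (26) holds. Let $E$ be the event that $n_0$ is never observed and that $\widehat w$ lies within $2B/(\nu\sqrt T)$ of the minimizer for $P'$. Markov's inequality and a union bound give

$$\mathbb P_P(E)\le\frac\eta4,\qquad\mathbb P_{P'}(E)\ge\frac34-\frac{T\tau}\kappa\ge\frac12.$$

On the other hand, $\sum_{n:P(n)>0}P'(n)^2/P(n)\le1+\tau^2$. By Cauchy–Schwarz,

$$\frac14\le\mathbb P_{P'}(E)^2\le(1+\tau^2)^T\,\mathbb P_P(E)\le\frac{e^{64}\eta}{4},$$

which is a contradiction. ■

Thus, for a fixed condition number, known moments can be exploited in the sense of (26) from polynomially many samples onward if and only if their circuit imbalance is polynomially bounded in $D$.

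## 7. REFERENCES

[1] K. Yuan, B. Ying, and A. H. Sayed, "COVER: A cluster-based variance reduced method for online learning," in *Proc. IEEE ICASSP*, 2019.

[2] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," in *Proc. NIPS*, 2014.

[3] A. Bietti and J. Mairal, "Stochastic optimization with variance reduction for infinite datasets with finite sum structure," in *Proc. NIPS*, 2017.

[4] S. Zheng and J. T. Kwok, "Lightweight stochastic optimization for minimizing finite sums with infinite data," in *Proc. ICML*, 2018.

[5] W. E. Deming and F. F. Stephan, "On a least squares adjustment of a sampled frequency table when the expected marginal totals are known," *Annals of Mathematical Statistics*, vol. 11, 1940.

[6] C. T. Ireland and S. Kullback, "Contingency tables with given marginals," *Biometrika*, vol. 55, 1968.

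[7] P. J. Bickel, Y. Ritov, and J. A. Wellner, "Efficient estimation of linear functionals of a probability measure P with known marginal distributions," *Annals of Statistics*, vol. 19, 1991.

[8] L. Liu, R. Mehta, S. Pal, and Z. Harchaoui, "The benefits of balance: From information projections to variance reduction," in *Proc. NeurIPS*, 2024.

[9] F. Portier and J. Segers, "Monte Carlo integration with a growing number of control variates," *Journal of Applied Probability*, vol. 56, 2019.

[10] H. Lam and T. Wang, "Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation," *arXiv:2608.04312*, 2026.

[11] J. M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, vol. 16, 1997.

[12] W. Mou, M. J. Wainwright, and P. L. Bartlett, "Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency," *arXiv:2209.13075*, 2022.

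[13] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Transactions on Signal Processing*, vol. 44, 1996.

[14] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Transactions on Neural Networks*, vol. 7, 1996.

[15] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra and its Applications*, vol. 139, 1990.

[16] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM Journal on Optimization*, vol. 17, 2006.

[17] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," in *Surveys in Combinatorics 2022*, Cambridge University Press, 2022.

[18] E. Weinstein and A. J. Weiss, "A general class of lower bounds in parameter estimation," *IEEE Transactions on Information Theory*, vol. 34, 1988.

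[19] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, 1996.

[20] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, vol. 12, 1960.
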